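\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\hs}{\hat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\cip}{\stackrel{(\mathrm{p})}{\to}}
\newcommand{\cid}{\stackrel{(\mathrm{d})}{\to}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large A one-sided proof of the central limit theorem for the Sinkhorn divergence on $k$-means partitions\par}
\vskip 1pc
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Del Barrio, Osorio and Quiroz showed that the Sinkhorn divergence between the frequency vectors of two samples, over the $k$-means cells of their union, is asymptotically normal under the null hypothesis. A short, self-contained proof of this theorem is given. Because cell frequencies add up to one, their fluctuations need only be bounded from below, and the lower tail of a binomial variable obeys a Gaussian bound at every scale. No Donsker theorem, Vapnik--Chervonenkis theory, symmetrization or truncation is needed.
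\end{abstract}

\section{Introduction}

Optimal transport gives a way of comparing frequency vectors that takes the position of the cells into account. For fixed cells, its sampling theory is well understood. Sommerfeld and Munk, \cite{sommerfeld}, find the limit laws of the Wasserstein distance on a finite space. Bigot et al., \cite{bigot}, and Klatt et al., \cite{klatt}, treat the entropic regularization popularized by Cuturi, \cite{cuturi}, known as the Sinkhorn divergence.

To test whether two samples in $\real^d$ have the same distribution, Del Barrio, Osorio and Quiroz, \cite{doq}, let the data choose the cells. They apply $k$-means clustering to the pooled sample and compute the Sinkhorn divergence between the two resulting frequency vectors. Their main result, Theorem 1 in \cite{doq}, is that this statistic has a Gaussian limit under the null hypothesis.

The difficulty is that the same observations determine the cells and are then counted in them. This is an old problem in the theory of chi-square tests. Moore, \cite{moore}, and Ruymgaart, \cite{ruymgaart}, deal with rectangular cells. Pollard, \cite{pollard79}, deals with general cells through the central limit theorems of Dudley, \cite{dudley}, for empirical measures indexed by sets. The argument of \cite{doq} is of the second kind, since it rests on the Donsker property of a class of Voronoi cells.

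Here the theorem is proved directly, from two observations. First, the fluctuations of the frequencies of a partition add up to zero, so lower bounds for all of them imply upper bounds. Second, up to a null set, each Voronoi cell can be filled from inside with disjoint layers taken from a fixed countable family. The count in a layer has a Gaussian lower tail, however thin the layer is, so one union bound controls all the cells, for every sample size. The only limit theorems used are the law of large numbers, the multinomial central limit theorem and Slutsky's lemma. Our hypotheses are those of \cite{doq}, except that the density need not be continuous.

Section 2 defines the statistic and Section 3 contains the whole proof. Section 4 compares it with the earlier arguments and records the origin of its ingredients.

\section{The Sinkhorn statistic on $k$-means cells}

\subsection{Definition of Sinkhorn's divergence}

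Fix $k\geq2$ and $\lambda>0$. To a vector of centers $\mu=(\mu_1,\dots,\mu_k)\in\real^{kd}$ associate the $k\times k$ matrices
\[
D_{j,l}=\|\mu_j-\mu_l\|^2,\qquad K_{j,l}=\exp(-D_{j,l}/\lambda).
\]
For probability vectors $\ma,\mb$ of length $k$, Sinkhorn's divergence is $\hs_\lambda(\ma,\mb)=\langle D,T^\lambda\rangle$, where $T^\lambda$ minimizes $\langle D,T\rangle+\lambda\sum_{j,l}T_{j,l}\ln T_{j,l}$ over the nonnegative matrices with row sums $\ma$ and column sums $\mb$.

In the theorem of \cite{doq}, the divergence is evaluated with a fixed number $I$ of Sinkhorn iterations. Starting from fixed positive vectors $u_0,v_0$, one applies $I$ times the map
\begin{equation}\label{iter}
(u,v)\mapsto\left(\frac{\ma}{Kv},\frac{\mb}{K'u}\right),
\end{equation}
with coordinatewise division, and returns
\begin{equation}\label{HI}
\calh_I(\ma,\mb;\mu)=\sum_{j,l}D_{j,l}\,u_jK_{j,l}v_l .
\end{equation}
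We follow this convention, so that $\hs_\lambda$ stands for (\ref{HI}). The exact minimizer is covered at the end of Section 3.

\subsection{Frequency vectors for the $k$-means partition}

The Voronoi cells $C_1(\mu),\dots,C_k(\mu)$ form the partition of $\real^d$ that assigns each point to a nearest center, with ties broken by any measurable rule. The $k$-means functional of a probability measure $\nu$ is
\[
M_\nu(\mu)=\int\min_{j\leq k}\|x-\mu_j\|^2\,\mathrm{d}\nu(x).
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(i)] $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent with common law $P$ (the null hypothesis), and $P$ has bounded support and a bounded density $f$.
\item[(ii)] $M_P$ has a minimizer $\mu^*$, unique up to the order of the centers.
\item[(iii)] $n,m\to\infty$ and $n/N\to\alpha\in(0,1)$, where $N=n+m$.
\end{itemize}

Write $M_N$ for the $k$-means functional of the empirical measure of the pooled sample. Let $\hat\mu$ be a measurable minimizer of $M_N$, with its centers numbered so that $\|\hat\mu-\mu^*\|$ is smallest. Let $\hat\ma_N$ and $\hat\mb_N$ be the vectors of relative frequencies of the $X$ and $Y$ samples in the cells $C_j(\hat\mu)$, and put
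\[
\ma_N^*=\big(P(C_j(\hat\mu))\big)_{j\leq k},\qquad
\ma^*=\big(P(C_j(\mu^*))\big)_{j\leq k}.
\]
As in the basic setting of \cite{doq}, both $\hs_\lambda(\hat\ma_N,\hat\mb_N)$ and $\hs_\lambda(\ma_N^*,\ma_N^*)$ are computed with the cost matrix of the random centers $\hat\mu$.

\section{Theoretical results}

Let $B$ be a closed ball, of diameter $\rho$, containing the support of $P$. Factoring a difference of squares gives
\begin{equation}\label{lip}
\big|\,\|x-y\|^2-\|x-z\|^2\big|\leq2\rho\,\|y-z\|\qquad\mbox{for }x,y,z\in B.
\end{equation}
We begin with some standard facts on $k$-means (see Pollard, \cite{pollard81}), which are quickly proved when the support is bounded.

\begin{lem}\label{centers}
The centers in $\mu^*$ are distinct, all coordinates of $\ma^*$ are positive, and $\hat\mu\cip\mu^*$.
\end{lem}

\begin{proof}
Let $\nu$ be a probability measure on $B$ with at least $k$ support points, and let $\mu$ minimize $M_\nu$. If two centers coincided, or a cell had mass zero, one center could be removed at no cost. Putting it back at a support point different from the other centers would lower $M_\nu$, which is impossible. Also, each center is the $\nu$-mean of its cell, since otherwise moving it there would lower $M_\nu$. Hence $\mu\in B^k$. All this applies to $\mu^*$ and, almost surely when $N\geq k$, to $\hat\mu$.

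By (\ref{lip}), $M_N$ and $M_P$ are $2\rho$-Lipschitz on $B^k$. The law of large numbers, applied at the points of an arbitrarily fine finite net, therefore gives
\[
0\leq M_P(\hat\mu)-M_P(\mu^*)\leq2\sup_{B^k}|M_N-M_P|\cip0 .
\]
By compactness and (ii), $M_P-M_P(\mu^*)$ is bounded away from zero on $B^k$ outside any neighborhood of the reorderings of $\mu^*$. Thus $\hat\mu\cip\mu^*$.
\end{proof}

Let $P_n$ be the empirical measure of the $X$ sample and $G_n=\sqrt n\,(P_n-P)$. For each outcome, $G_n$ is a finite signed measure of total mass zero, and it is nonnegative on $P$-null sets. For a fixed Borel set $E$ and $t,w>0$, we have Chernoff's bound
\begin{equation}\label{tail}
\Pr\big(G_n(E)<-t\big)\leq e^{-t^2/(2w)}\qquad\mbox{if }P(E)\leq w .
\end{equation}
Indeed, let $p=P(E)$ and $y>0$. Since $e^{-y}-1+y\leq y^2/2$,
\[
\mathbb{E}\,e^{-y\sqrt n\,G_n(E)}=e^{npy}(1-p+pe^{-y})^n\leq e^{np(e^{-y}-1+y)}\leq e^{nwy^2/2},
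\]
and Markov's inequality with $y=t/(w\sqrt n)$ gives (\ref{tail}).

The next Lemma is the main step. It uses nothing about the way in which $\hat\mu$ depends on the data.

\begin{lem}\label{cells}
We have $\ma_N^*\cip\ma^*$ and, for each $j\leq k$,
\[
G_n(C_j(\hat\mu))-G_n(C_j(\mu^*))\cip0 .
\]
\end{lem}

\begin{proof}
All cubes below are closed cubes in $\real^{kd}$, with sides parallel to the axes. By Lemma \ref{centers}, there is a cube $\calk$ centered at $\mu^*$ on which $\|\mu_j-\mu_l\|\geq\gamma>0$ for all $j\neq l$. Enlarging $B$, assume that $\calk\subset B^k$.

\medskip\noindent{\it Cores.}
For a cube $V\subset\calk$, define the $j$-th core as the open set
\[
A_j(V)=\{x:\ \|x-\mu_j\|<\|x-\mu_l\|\ \mbox{ for all }l\neq j\mbox{ and all }\mu\in V\}.
\]
It grows when $V$ shrinks, and it is contained in $C_j(\mu)$ for every $\mu\in V$. We claim that, for a constant $L$,
\begin{equation}\label{slab}
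P\big(C_j(\mu)\setminus A_j(V)\big)\leq Ls\qquad\mbox{if $\mu\in V$ and $V$ has side $s$.}
\end{equation}
Let $x\in B$ belong to this difference. For some $l\neq j$, the quantity $\|x-\mu_l\|^2-\|x-\mu_j\|^2$ is nonnegative at $\mu$ and nonpositive at some point of $V$. By (\ref{lip}),
\[
0\leq\|x-\mu_l\|^2-\|x-\mu_j\|^2\leq4\rho\sqrt d\,s .
\]
The middle term is affine in $x$, with gradient of norm at least $2\gamma$. So $x$ lies in one of $k-1$ slabs of width at most $2\rho\sqrt d\,s/\gamma$, and (\ref{slab}) holds with $L=2k\sqrt d\,\rho^d\|f\|_\infty/\gamma$.

\medskip\noindent{\it A union bound.}
Fix $\eps>0$ and a cube $V_0\subset\calk$ of side $\delta$ centered at $\mu^*$. Halving all sides $r$ times divides $V_0$ into $2^{kdr}$ cubes of generation $r$. To a cube $V$ of generation $r\geq1$, with parent $V^-$, attach the layers
\[
E_j(V)=A_j(V)\setminus A_j(V^-),\qquad j\leq k.
\]
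By (\ref{slab}) for $V^-$, each has probability at most $2L\delta\,2^{-r}$. Consider the inequalities
\begin{align}
G_n(E_j(V))&\geq-\eps\,(3/4)^r,\label{layers}\\
G_n\big(C_j(\mu^*)\setminus A_j(V_0)\big)&\leq\eps,\label{base}
\end{align}
for all $j\leq k$, all $r\geq1$ and all $V$ of generation $r$. Apply (\ref{tail}) to (\ref{layers}), and Chebyshev's inequality and (\ref{slab}) to (\ref{base}). The probability that any of them fails is at most
\[
\eta(\delta)=k\sum_{r\geq1}2^{kdr}\exp\left(-\frac{\eps^2(9/8)^r}{4L\delta}\right)+\frac{kL\delta}{\eps^2}.
\]
This does not depend on $n$. The series converges for every $\delta$, and its terms decrease to zero as $\delta\downarrow0$, so $\eta(\delta)\to0$.

\medskip\noindent{\it Filling the cells.}
Suppose that all of (\ref{layers}) and (\ref{base}) hold, and take any $\mu\in V_0$. Choose cubes $V_0\supset V_1\supset\cdots$ of successive generations containing $\mu$. Then $C_j(\mu)\setminus A_j(V_0)$ is the disjoint union of the layers $E_j(V_r)$, $r\geq1$, and the set $C_j(\mu)\setminus\bigcup_rA_j(V_r)$. This last set is $P$-null by (\ref{slab}), so $G_n$ is nonnegative on it. By countable additivity,
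\[
G_n\big(C_j(\mu)\setminus A_j(V_0)\big)\geq-\eps\sum_{r\geq1}(3/4)^r=-3\eps .
\]
Subtracting (\ref{base}), we get
\[
\Delta_j(\mu):=G_n(C_j(\mu))-G_n(C_j(\mu^*))\geq-4\eps\qquad\mbox{for every }j .
\]
Both families of cells are partitions, so $\sum_j\Delta_j(\mu)=0$. Hence also $\Delta_j(\mu)\leq4(k-1)\eps$. As $\mu\in V_0$ was arbitrary,
\[
\Pr\Big(\max_j|\Delta_j(\hat\mu)|>4k\eps\Big)\leq\eta(\delta)+\Pr(\hat\mu\notin V_0).
\]
Moreover, when $\hat\mu\in V_0$, (\ref{slab}) gives $|P(C_j(\hat\mu))-P(C_j(\mu^*))|\leq L\delta$. Both assertions now follow from $\hat\mu\cip\mu^*$, on letting first $n,m\to\infty$ and then $\delta\to0$.
\end{proof}

For a probability vector $\ma$, let $\ma_t$ consist of its first $k-1$ coordinates. The pairs $(\ma,\mb)$ of positive probability vectors are parametrized by $\theta=(\ma_t,\mb_t)$, which ranges over an open convex set $\Theta\subset\real^{2k-2}$. As observed in \cite{doq}, the iteration (\ref{iter}) keeps $u$ and $v$ positive, so (\ref{HI}) is a finite composition of smooth maps. Thus $\calh_I(\theta;\mu)$ is continuously differentiable on $\Theta\times\real^{kd}$. By Lemma \ref{centers}, $\theta^*=(\ma_t^*,\ma_t^*)$ lies in $\Theta$. Define the row vector $J_I$ and the multinomial covariance matrix $\Sigma$ by
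\[
J_I=\nabla_\theta\calh_I(\theta^*;\mu^*),\qquad
\Sigma=\mathrm{diag}(\ma_t^*)-\ma_t^*(\ma_t^*)'.
\]

\begin{theo}[Del Barrio, Osorio and Quiroz]\label{clt}
Assume (i)--(iii) and put $N_e=nm/N$. Then
\begin{equation}\label{limit}
\sqrt{N_e}\,\big(\hs_\lambda(\hat\ma_N,\hat\mb_N)-\hs_\lambda(\ma_N^*,\ma_N^*)\big)\cid N(0,J_ICJ_I'),
\end{equation}
where
\[
C=\begin{pmatrix}(1-\alpha)\Sigma&\mathbf{0}\\ \mathbf{0}&\alpha\Sigma\end{pmatrix}.
\]
\end{theo}

\begin{proof}
Let $\tilde G_m$ be the analogue of $G_n$ for the $Y$ sample, and form the column vector
\[
W_N(\mu)=\Big(\sqrt{m/N}\,\big(G_n(C_j(\mu))\big)_{j<k}\,,\ \sqrt{n/N}\,\big(\tilde G_m(C_j(\mu))\big)_{j<k}\Big).
\]
Put $\hat\theta_N=(\hat\ma_{N,t},\hat\mb_{N,t})$ and $\theta_N^*=(\ma_{N,t}^*,\ma_{N,t}^*)$. Apply Lemma \ref{cells} to each sample, and then the multinomial central limit theorem to the two independent samples in the fixed cells $C_j(\mu^*)$. This gives
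\[
\sqrt{N_e}\,(\hat\theta_N-\theta_N^*)=W_N(\hat\mu)=W_N(\mu^*)+\mathrm{o}_{\Pr}(1)\cid N(\mathbf{0},C).
\]
Since $\theta_N^*\cip\theta^*$ by Lemma \ref{cells}, also $\hat\theta_N\cip\theta^*$. With probability tending to one both points lie in $\Theta$, and then the left side of (\ref{limit}) equals
\[
\left(\int_0^1\nabla_\theta\calh_I\big(\theta_N^*+s(\hat\theta_N-\theta_N^*);\hat\mu\big)\,\mathrm{d}s\right)W_N(\hat\mu).
\]
The gradient is continuous at $(\theta^*,\mu^*)$ and $\hat\mu\cip\mu^*$, so the integral tends to $J_I$ in probability. Slutsky's lemma completes the proof.
\end{proof}

The proof applies unchanged to any function of $(\theta,\mu)$ that is continuously differentiable near $(\theta^*,\mu^*)$, with its $\theta$-gradient in place of $J_I$ and a possibly zero limiting variance. This covers the variants $S_\lambda$ and $\overline S_\lambda$ of \cite{doq}, and the form of (\ref{iter}) in which $u$ and $v$ are updated alternately.

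It also covers the exact divergence, whose smoothness is known (see \cite{klatt}) and can be checked as follows. For positive $\ma,\mb$, the minimizer $T^\lambda$ is the only matrix of the form $T_{j,l}=K_{j,l}e^{x_j+y_l}$ with these marginals (see \cite{cuturi}). Normalize $y_k=0$, and consider the equations prescribing the $k$ row sums and the first $k-1$ column sums. Their Jacobian in the remaining $2k-1$ unknowns is the matrix of the quadratic form $\sum_{j,l}T_{j,l}(\xi_j+\zeta_l)^2$, with $\zeta_k=0$. This form is positive definite, so $T^\lambda$ is smooth in $(\theta,\mu)$ by the implicit function theorem.

\section{Comments on the earlier proofs}

The overall plan, of replacing the random cells by their limits and then linearizing, is that of \cite{doq} and \cite{pollard79}. The simplification is in Lemma \ref{cells}, for which the literature offers two routes.

The route of \cite{doq} bounds an $L^2(P)$ covering number and refers, for the Donsker property, to an adaptation of Example 19.7 in van der Vaart, \cite{vdv}. That example rests on the bracketing central limit theorem of Ossiander, \cite{ossiander}, whose version for sets is in \cite{dudley}. Proofs of this type, including the streamlined chaining of van de Geer and Lederer, \cite{vdg}, bound both tails. But the upper tail analogue of (\ref{tail}) is false, because a set of minute probability that catches one observation has $G_n\approx n^{-1/2}$. Even when written out for Voronoi cells alone, these proofs therefore use a bound of Bernstein type, stop the chain at a level depending on $n$, and estimate the remainder separately with upper and lower brackets.

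The other route, the shortest we know if citations are not counted, is to note that intersections of $k-1$ half-spaces form a Vapnik--Chervonenkis class, and to argue as in \cite{pollard79}. It needs less regularity of $P$, but the work is done by the Donsker theorem for such classes, \cite{dudley}. The usual proof of that theorem combines the Sauer--Shelah lemma, a uniform entropy bound, symmetrization, chaining and measurability conditions.

Of all this, Lemma \ref{cells} keeps only the dyadic subdivision, which is Kolmogorov's chaining idea. The chain is never stopped, since (\ref{tail}) holds at all scales. The remainder is never estimated, since it has the favorable sign. Only countably many events are involved, so no supremum has to be shown measurable.

The separate ingredients are classical. Approximation of sets by inclusion is used in \cite{dudley}, and approximation from one side is used for uniform laws of large numbers in Chapter II of Pollard, \cite{pollard84}. Maurer, \cite{maurer}, proves (\ref{tail}) for general nonnegative summands. What we have not seen elsewhere is their combination with the identity $\sum_j\Delta_j=0$, which removes the need for any uniform upper tail estimate.

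\end{document}
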